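# Global Optimisation of Nonconvex Composite Objectives with Logarithmic Dependence on Dimensionality under Maximum-Norm Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a nonconvex composite objective can be minimised *globally* with a number of noisy function evaluations that is logarithmic in the dimension $d$. The black-box loss is assumed to be $L$-Lipschitz and $L$-smooth in the maximum norm on the cube $[-1,1]^d$, where it can be evaluated with noise variance at most $\sigma^2$. The decision set lies in the unit $\ell_1$ ball, and both it and the regulariser are permutation invariant and monotone under shrinking of coordinates. No sparsity of the loss or of its gradient is assumed. For fixed $L,\sigma>0$ and small $\epsilon$, a two-stage algorithm finds a feasible $\epsilon$-optimal point with $\mathcal O(\sigma^2L\epsilon^{-3}\ln d)+e^{\mathcal O(L/\epsilon)}$ evaluations. For large $d$, both terms are optimal up to the constants in $\mathcal O(\cdot)$. We also prove that on the $\ell_1$ ball every such loss is uniformly $\epsilon$-close to a function of $e^{\mathcal O(L/\epsilon)}$ coordinates. The results extend to uniformly continuous gradients and to partially symmetric problems.

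## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathcal K}\{f(x):=l(x)+r(x)\},$$
where the nonconvex loss $l$ is accessible only through noisy evaluations, while the regulariser $r$ and the decision set $\mathcal K\subseteq\mathbb R^d$ are known. Sparse adversarial attacks and contrastive explanations have this form. In both, $d$ is large and a good solution changes few coordinates.

Shao, Sivrikaya and Albayrak [18] proposed to reduce the dependence on $d$ by using the structure of $r$ and $\mathcal K$ in place of sparsity of the gradient. For decision sets in an $\ell_1$ ball, they bound the number of two-point evaluations needed for an $\epsilon$-stationary point by $\tilde{\mathcal O}((\ln d)^2\epsilon^{-3})$. A stationary point, however, need not be a successful attack or a valid explanation. The loss can be flat around the unperturbed input even though changing a single feature flips the prediction.

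We ask whether the logarithmic dependence survives when the problem has to be solved to global optimality. The answer depends on the norm in which the loss is smooth. Under the Euclidean smoothness used in the zeroth-order results of [18], $\Omega(d)$ evaluations are needed. Under the stronger assumption of smoothness in the maximum norm, the answer is positive. Let the coordinates fall into $q$ classes within which $r$ and $\mathcal K$ are symmetric; the elastic net on the $\ell_1$ ball has $q=1$. Under Assumptions 1–3 below, for fixed smoothness $L$ and noise level $\sigma>0$, small $\epsilon$ and $d\ge q+e^{L/\epsilon}$, the minimax number of evaluations is
$$\Theta\Big(\frac{\sigma^2L}{\epsilon^3}\ln d\Big)+e^{\Theta(L/\epsilon)}\ln(2q).\tag{1}$$
An exponential cost in $1/\epsilon$ is therefore unavoidable, but for symmetric problems it does not multiply the dependence on $d$. The second term dominates unless $d$ is extremely large, so (1) describes the complexity of the problem and is not a practical recipe for small $\epsilon$.

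Our contributions are the following.

- We prove that on the $\ell_1$ ball, a loss that is Lipschitz and smooth in the maximum norm is uniformly close to a function of a dimension-free number of coordinates. It can be learned there from $\mathcal O_\epsilon(\ln d)$ non-adaptive evaluations (Theorem 1).
- For monotone $r$ and $\mathcal K$, we give a global optimisation algorithm attaining (1) with two rounds of queries (Theorem 2). The logarithmic dependence on $d$ extends to every $\ell_p$ ball with $p<\infty$ (Corollary 1).
- We prove matching lower bounds for adaptive randomised algorithms (Theorem 3). We also show that the logarithmic dependence fails under four natural relaxations of the setting (Proposition 1).

Section 2 discusses earlier work. Section 3 introduces the smoothing method, Section 4 presents the algorithm, and Section 5 contains the lower bounds. Section 6 concludes. All proofs are in the appendix.

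## 2 Related Work

A weak dependence on $d$ is known for zeroth-order convex optimisation in $\ell_1$ geometry [9] and under sparsity [19]. For nonconvex losses, it has been obtained from sparse or approximately sparse gradients [2,17], from conditions on the Hessian spectrum [16,21] and from the decision set [18]. These nonconvex guarantees concern stationarity.

Global optimisation of general smooth functions needs exponentially many evaluations in $d$ [15]. The usual remedy is to assume that the function depends on few coordinates or few directions [5,6]. The closest approximation result is that of DeVore, Petrova and Wojtaszczyk [8]. They recover functions that depend, exactly or approximately, on few unknown variables from a number of values logarithmic in $d$. Their hypothesis holds on the whole query domain. We derive the structure from smoothness, and it holds only on the decision set. The queries have to be made outside that set, where the loss can depend on all coordinates.

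A function of few coordinates is called a junta. Friedgut [12] and Austin [1] proved junta theorems with error measured on average, and Eskenazis and Ivanisvili [10] learn bounded low-degree functions in $L_2$ from $\mathcal O(\ln d)$ samples. An average error does not control the minimum. Theorem 1a) is closer to the work of Wells [20] and Hájek [14], who showed that functions on $c_0$ with uniformly continuous derivatives are very rigid. It can be read as a sharp finite-dimensional form of that phenomenon, and our halving walk is a probabilistic version of Wells's argument.

Several other ingredients are borrowed. Reweighting one sample to evaluate a convolution at many points appears in parallel convex optimisation [3,4]. The stability of geometric noise under $\ell_1$ shifts is standard in differential privacy [13]. Random grouping of coordinates comes from junta testing [11], and one of our lower bounds uses the discrepancy of Hadamard matrices [7]. To our knowledge, neither (1) nor the isolation property in Lemma 3 has appeared before.

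## 3 Smoothing in the Maximum Norm

### 3.1 Setting

Let $Q=[-1,1]^d$ and let $\mathbb B$ be the unit $\ell_1$ ball. For $J\subseteq[d]$, the vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. Scalar functions act on vectors coordinatewise. The letters $c$ and $C$ denote positive absolute constants.

Fix a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, and put $G=\omega(1)$.

**Assumption 1.** The loss $l$ is continuously differentiable on $Q$, and for all $x,y\in Q$,
$$\|\nabla l(x)\|_1\le G,\qquad\|\nabla l(x)-\nabla l(y)\|_1\le\omega(\|x-y\|_\infty).$$

The *$L$-smooth case* is $\omega(t)=Lt$. By the chain rule, it includes networks of fixed depth whose activations have two bounded derivatives and whose units have incoming weights bounded in $\ell_1$. The constant $L$ then depends on neither the width nor $d$, and the gradients may be dense.

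**Assumption 2.** A query at $x\in Q$ returns a fresh random variable with mean $l(x)$ and variance at most $\sigma^2$, whose law depends only on $x$.

Let $Z(x,y)$ be the difference of the replies at $x$ and $y$. Our algorithms use only
$$\mathbb E\,Z(x,y)=l(x)-l(y),\qquad\mathbb E\,Z(x,y)^2\le2\sigma^2+G^2\|x-y\|_\infty^2.\tag{2}$$
The upper bounds therefore also hold, with $\sigma=0$, for the two-point oracle $l(x;\xi)-l(y;\xi)$ of [18], provided that each $l(\cdot;\xi)$ is $G$-Lipschitz in the maximum norm.

A *shrinkage* of $x$ is a vector obtained by multiplying its coordinates by factors in $[0,1]$.

**Assumption 3.** The set $\mathcal K\subseteq\mathbb B$ is nonempty and $r$ is finite on it. If $y$ is a shrinkage of $x\in\mathcal K$, then $y\in\mathcal K$ and $r(y)\le r(x)$. There is a known partition of $[d]$ into at most $q$ classes such that $\mathcal K$ and $r$ are invariant under permutations within classes.

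Convexity is not required, so cardinality penalties are allowed. One can always take $q=d$. The boxes $\{0\le x_i\le x_{0,i}\}$ used for explanations in [18], intersected with $\mathbb B$, have $q\le256$ for an 8-bit image $x_0$.

For $0<\epsilon\le G$, define $m=m(\epsilon)\ge1$ and $k=k(\epsilon)\ge1$ by
$$\omega(1/m)=\epsilon,\qquad\omega(1/k)/k=\epsilon.$$
In the $L$-smooth case, $m=L/\epsilon$ and $k^2=L/\epsilon$. Concavity and monotonicity give
$$\omega(t)\ge G\min\{t,1\},\qquad G\le m\epsilon,\qquad k(\epsilon/\lambda)\le\lambda k(\epsilon)\quad(\lambda\ge1).\tag{3}$$

All expectations are estimated by the median of means [15]. For a variable with second moment at most $V$, the median of $\lceil8\ln(1/\delta)\rceil$ means of $\lceil4V/\eta^2\rceil$ samples each has error at most $\eta$ with probability at least $1-\delta$.

### 3.2 The Halving Walk

It is convenient to make the loss periodic. Define
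$$g(t)=l(\sin t),\qquad M=\lceil\pi m\rceil\ge4,\qquad s=\pi/M,\qquad\mathcal T_n=\{v\in s\mathbb Z^n:\|v\|_1\le\pi/2\}.$$
Then $s\le1/m$ and $\omega(s)\le\epsilon$. Every element of $\mathcal T_n$ is a sum of at most $M/2$ vectors $\pm se_i$, so $|\mathcal T_n|\le(2n+1)^{M/2}$. For $x\in\mathbb B$, let $[x]$ be $\arcsin x$ with each coordinate rounded towards zero to a multiple of $s$.

Let $u\in\mathbb R^d$ have independent coordinates with density $\rho(a)=k\cos^2(\pi ka/2)$ on $[-1/k,1/k]$. Put
$$h(t)=\mathbb E\,g(t+u),\qquad\psi(a)=-\rho'(a)/\rho(a)=\pi k\tan(\pi ka/2).$$

We call a continuously differentiable function $\phi:\mathbb R^d\to\mathbb R$ *regular* if it is $2\pi$-periodic in each coordinate, $\|\nabla\phi\|_1\le G$, and
$$|\phi(t+v)-\phi(t)-\langle\nabla\phi(t),v\rangle|\le3\|v\|_\infty\,\omega(\|v\|_\infty)\quad\text{for all }t,v.\tag{4}$$
Averages of translates of a regular function are regular.

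**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

a) *The functions $g$ and $h$ are regular, and $|h-g|\le3\epsilon$.*

b) *For $x\in\mathbb B$, we have $[x]\in\mathcal T_d$, the point $\sin[x]$ is a shrinkage of $x$, and $|l(x)-g([x])|\le\epsilon$.*

c) *The variable $Z(\sin(t+u),\sin t)\,\psi(u_j)$ has mean $\partial_jh(t)$ and second moment at most $\pi^2(2\sigma^2k^2+G^2)$.*

The *halving walk* starts at $0$ and moves to $\pm s$ with equal probability. In each later step, it either moves outwards by $s$, or moves inwards by $s$ and stops, each with probability $1/2$. It also stops on reaching distance $(M+2)s$. It is thus a martingale with at most $M+2$ steps.

A *walk vector* has independent endpoints of halving walks as coordinates. Let $p$ be the probability mass function of an endpoint modulo $2\pi$, and define
$$W_v(w)=\prod_{i=1}^n\frac{p(w_i-v_i)}{p(w_i)},\qquad v,w\in s\mathbb Z^n.$$

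**Lemma 2.** *Let $w\in\mathbb R^n$ be a walk vector.*

a) *If $\phi$ is regular and $A:\mathbb R^n\to\mathbb R^d$ is linear with $\|Av\|_\infty\le\|v\|_\infty$, then $|\mathbb E\,\phi(t+Aw)-\phi(t)|\le16\epsilon$ for all $t$.*

b) *We have $p\ge2^{-M-2}$ on $s\mathbb Z$. For $v\in\mathcal T_n$ and every $\phi$ that is $2\pi$-periodic in each coordinate,*
$$\mathbb E\,\phi(v+w)=\mathbb E[\phi(w)W_v(w)],\qquad W_v\le2^M.$$

The walk barely changes the loss on average, yet its law dominates all of its shifts by points of $\mathcal T_n$. Neither bound depends on the dimension.

### 3.3 Low-Dimensional Structure

**Theorem 1.** *Let Assumption 1 hold, $0<\epsilon\le G$ and $m=m(\epsilon)$.*

a) *There is $J\subseteq[d]$ with $|J|\le e^{Cm}$ such that $|l(x)-l(x_J)|\le41\epsilon$ for all $x\in\mathbb B$.*

b) *Under Assumption 2, for $\delta\in(0,1)$, at most $e^{Cm}(1+\sigma^2/\epsilon^2)\ln(2d/\delta)$ non-adaptive queries yield a function $\hat l$ such that, with probability at least $1-\delta$,*
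$$\sup_{x\in\mathbb B}|\hat l(x)-(l(x)-l(0))|\le18\epsilon.$$

By part b), any minimiser of $\hat l+r$ is $36\epsilon$-optimal, for arbitrary $r$ and $\mathcal K\subseteq\mathbb B$. The cost, however, is the product of $e^{Cm}$ and $\ln d$. The next section separates these factors.

## 4 Zeroth-Order Global Optimisation

### 4.1 Hashing the Coordinates

The idea is to find the nonzero values of a solution first and their positions afterwards. Give each class $B=\lceil2^{11M}q/\delta\rceil$ buckets. Assign each coordinate $j$ independently to a uniformly random bucket $b(j)$ of its class. Define $S:\mathbb R^{qB}\to\mathbb R^d$ by $(Sz)_j=z_{b(j)}$.

For a fixed assignment and independent walk vectors $\zeta\in\mathbb R^{qB}$ and $w\in\mathbb R^d$, put
$$\Phi(t)=\mathbb E\,h(t+S\zeta+w),\qquad\mu_j=\mathbb E\,|\partial_jh(S\zeta+w)|.$$
By Lemmas 1 and 2, $\Phi$ is regular and
$$|\Phi-g|\le35\epsilon.\tag{5}$$

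The *leader* $j_a$ of a nonempty bucket $a$ is its coordinate with the largest weight $\mu_j$, with ties broken by index. The weights depend on the assignment, so the usual collision bound does not apply. The leaders are isolated nevertheless.

**Lemma 3.** *Under Assumption 1, with probability at least $1-\delta/3$ over the assignment, every nonempty bucket $a$ satisfies*
$$\sum_{j:\,b(j)=a,\ j\ne j_a}\mu_j\le4^{-M}\epsilon.$$

For $z$ supported on nonempty buckets, let $Rz\in\mathbb R^d$ have the value $z_a$ at $j_a$ and zeros elsewhere. The vector $Sz$ can have a number of nonzero entries proportional to $d$. The next lemma shows that it has almost the same smoothed loss as the sparse vector $Rz$.

**Lemma 4.** *Suppose that the event of Lemma 3 holds, and let $J$ be the set of leaders. Let $v\in\mathcal T_d$, and let $z\in\mathcal T_{qB}$ be supported on nonempty buckets. Then*

a) $\sum_{j:\,b(j)=a,\ j\ne j_a}|\partial_j\Phi(Sz+v)|\le\epsilon$ *for every nonempty bucket $a$;*

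b) $|\Phi(Sz)-\Phi(Rz)|\le7\epsilon$ *and* $|\Phi(v)-\Phi(v_J)|\le7\epsilon$.

### 4.2 The Algorithm

Let $\mathcal Z$ be the set of $z\in\mathcal T_{qB}$ that are supported on nonempty buckets and satisfy $\sin Rz\in\mathcal K$. Put $\tilde r(z)=r(\sin Rz)$. By Assumption 3, neither $\mathcal Z$ nor $\tilde r$ changes when the leaders are replaced by other members of their buckets. Both are therefore known without any query.

> **Algorithm 1 (ZO-HashSearch)**
>
> 1. Draw the assignment of coordinates to buckets.
> 2. *Search.* Draw independent triples $(\zeta,w,u)$ and observe $Z=Z(\sin(S\zeta+w+u),0)$ for each. For every $z\in\mathcal Z$, let $\hat H(z)$ be the median of means of the values $ZW_z(\zeta)$, with accuracy $s\epsilon$ and failure probability $\delta/(3|\mathcal T_{qB}|)$. The same observations serve all $z$.
> 3. Choose $\hat z\in\arg\min_{z\in\mathcal Z}\{\hat H(z)+\tilde r(z)+10\epsilon\|z\|_1\}$.
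> 4. *Locate.* Draw fresh triples, put $y=S(\hat z+\zeta)+w$, and observe $Z=Z(\sin(y+u),\sin y)$ for each. For every $j\in[d]$, let $\hat d_j$ be the median of means of the values $Z\psi(u_j)$, with accuracy $\epsilon$ and failure probability $\delta/(3d)$.
> 5. In each bucket $a$ with $\hat z_a\ne0$, set the coordinate with the largest $|\hat d_j|$ to $\sin\hat z_a$. Set all other coordinates to zero, and return the resulting point $\hat x$.

**Theorem 2.** *Let Assumptions 1–3 hold, $0<\epsilon\le G$ and $\delta\in(0,1)$. Algorithm 1 makes at most*
$$C\,\frac{\sigma^2k(\epsilon)^2+G^2}{\epsilon^2}\,\ln\frac{2d}{\delta}\;+\;e^{Cm(\epsilon)}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\ln\frac{2q}{\delta}$$
*queries, all in $Q$, in two non-adaptive rounds. It returns $\hat x\in\mathcal K$ with at most $M/2$ nonzero coordinates. With probability at least $1-\delta$,*
$$f(\hat x)\le\inf_{x\in\mathcal K}f(x)+110\epsilon.$$

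**Sketch of the proof.** By Lemma 4, the problem over buckets has almost the same optimal value as the original one, and $\sin R\hat z$ is nearly optimal. It remains to find the leaders of the buckets that $\hat z$ uses. The extra $\ell_1$ penalty in step 3 forces the derivative of $\Phi$ along each such bucket to be at least a constant multiple of $\epsilon$. Lemma 4a) shows that most of this derivative belongs to the leader. One gradient estimate in the maximum norm then reveals all of these leaders at once. The full proof is in Appendix A.6.

Since convexity is not used, a change of variables extends the theorem to larger sets, including the Euclidean ball.

**Corollary 1.** *Consider the $L$-smooth case with $0<\epsilon\le L$. Let Assumptions 1–3 hold with $\mathbb B$ replaced by the unit $\ell_p$ ball, where $1\le p<\infty$. Then a feasible $111\epsilon$-optimal point can be found with probability at least $1-\delta$ within the query bound of Theorem 2, with $L$ replaced by $8L(L/\epsilon)^{2p-2}$.*

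## 5 Lower Bounds

We say that an algorithm *solves* a class of problems with $N$ queries if, on every instance, it makes at most $N$ queries and returns a feasible $\epsilon$-optimal point with probability at least $2/3$. It may be adaptive and randomised. All instances in this section have $r=0$ and convex $\mathcal K$.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $0<\epsilon\le cG$ and $n=\lfloor e^{m(C_0\epsilon)/2}\rfloor$, and consider the losses and oracles satisfying Assumptions 1 and 2.*

a) *If $\sigma>0$ and $d\ge1024\,k(\epsilon)^4$, then solving the problem on $\mathcal K=\mathbb B$ requires $N\ge c\,\sigma^2k(\epsilon)^2\epsilon^{-2}\ln d$.*

b) *If $d\ge n$, then solving the problem on $\mathcal K=\mathbb B$ requires $N\ge n/2$, even without noise. Moreover, some loss is not uniformly $\epsilon$-close on $\mathbb B$ to any function of fewer than $n$ coordinates.*

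c) *If $d\ge n+q$ and $\sigma\ge12\epsilon$, then there is a set $\mathcal K$ satisfying Assumption 3 on which solving the problem requires $N\ge c\,n\ln(2q)$.*

Combining this with Theorem 2, applied with $\epsilon/110$ and $\delta=1/3$, gives (1).

**Corollary 2.** *Fix $L,\sigma>0$, let $\epsilon$ be sufficiently small in terms of $L$ and $\sigma$, and let $d\ge q+e^{L/\epsilon}$. In the $L$-smooth case, the least $N$ with which all problems satisfying Assumptions 1–3 can be solved satisfies*
$$c\,\frac{\sigma^2L}{\epsilon^3}\ln d+e^{cL/\epsilon}\ln(2q)\;\le\;N\;\le\;C\,\frac{\sigma^2L}{\epsilon^3}\ln d+e^{CL/\epsilon}\ln(2q).$$

Finally, the logarithmic dependence on $d$ is lost under each of the following changes to the setting.

**Proposition 1.** *Let $\epsilon\le cL$. Even without noise, solving the problem requires*

a) *$N\ge2d/3-1$ if $\mathcal K=\mathbb B$ and $l$ is $L$-Lipschitz and $L$-smooth in the Euclidean norm;*

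b) *$N\ge2d/3-1$ if $\mathcal K=\mathbb B$ and $l$ is only $L$-Lipschitz in the maximum norm;*

c) *$N\ge2d/9-1$ in the $L$-smooth case if $\mathcal K=\mathbb B$ and all queries must lie in $\mathbb B$;*

d) *$N\ge\frac23e^{d/18}-1$ in the $L$-smooth case if $\mathcal K=Q$.*

## 6 Conclusion

For losses that are Lipschitz and smooth in the maximum norm, an $\ell_1$-bounded decision set makes global optimisation possible at a cost logarithmic in $d$. For monotone symmetric problems, the cost splits into a dimension-free search and a single gradient estimate, and neither part can be improved in order.

Unlike the adaptive methods of [18], our algorithm needs the smoothness and the noise level as inputs. We have not determined the optimal dependence on $d$ for noiseless evaluations, or the optimal dependence on $\epsilon$ for $\ell_p$ balls with $p>1$.

## Appendix A Missing Proofs

We repeatedly use the following consequence of (4). If $\phi$ is regular and $v$ has entries $\pm s$ on a set $I$ and zeros elsewhere, then
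$$|\phi(t+v)-\phi(t)|\le s\sum_{j\in I}|\partial_j\phi(t)|+3s\epsilon.\tag{6}$$

### A.1 Proof of Lemma 1

a) We have $\partial_jg(t)=\cos(t_j)\,\partial_jl(\sin t)$, so $\|\nabla g\|_1\le G$. With $\eta=\|t-t'\|_\infty$, inequality (3) gives
$$\|\nabla g(t)-\nabla g(t')\|_1\le\omega(\eta)+G\min\{\eta,2\}\le3\omega(\eta).\tag{7}$$
Integrating along a segment gives (4). Hence $g$ and $h$ are regular. Since $\mathbb Eu=0$ and $\|u\|_\infty\le1/k$, inequality (4) yields $|h-g|\le3\omega(1/k)/k=3\epsilon$.

b) The first claim follows from $|\arcsin a|\le\pi|a|/2$. The second follows from the monotonicity of the sine on $[-\pi/2,\pi/2]$. Finally, $\|x-\sin[x]\|_\infty\le s$ and $Gs\le G/m\le\epsilon$.

c) The density $\rho$ vanishes at $\pm1/k$. Integration by parts therefore gives $\mathbb E[g(t+u)\psi(u_j)]=\partial_jh(t)$ and $\mathbb E\psi(u_j)=0$, which proves the claim about the mean. By (2), $\mathbb E[Z^2\mid u]\le2\sigma^2+G^2/k^2$. Moreover,
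$$\mathbb E\psi(u_j)^2=\pi^2k^3\int_{-1/k}^{1/k}\sin^2(\pi ka/2)\,da=\pi^2k^2.$$
Multiplying the two bounds proves the claim about the second moment. ∎

### A.2 Proof of Lemma 2

a) Run the $n$ walks simultaneously, and let $w^{(i)}$ be their positions after $i$ steps. The increments of $t+Aw^{(i)}$ have conditional mean zero and maximum norm at most $s$. By (4), each step changes the expectation of $\phi$ by at most $3s\epsilon$. The total change is at most $3(M+2)s\epsilon\le3(\pi+2)\epsilon\le16\epsilon$.

b) A walk ends at distance $is$ with probability $2^{-i-1}$ for $0\le i\le M$, and at distance $(M+2)s$ with probability $2^{-M-1}$. Its sign is symmetric. Reduce the endpoint modulo $2\pi=2Ms$. A residue at cyclic distance $is$ from zero then has mass

- $2^{-i-1}$ if $i\in\{0,M\}$;
- $2^{-i-2}+2^{-M-2}$ if $i=M-2$;
- $2^{-i-2}$ otherwise.

In all cases the mass lies in $[2^{-i-2},2^{-i-1}]$. Hence $p\ge2^{-M-2}$, and the masses of neighbouring residues differ by a factor of at most $4$. It follows that $W_v\le4^{\|v\|_1/s}\le2^M$. The identity is a change of variables in a finite sum. ∎

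### A.3 Proof of Theorem 1

Put $\phi(t)=\mathbb E\,g(t+w)$ for a walk vector $w\in\mathbb R^d$. Lemmas 1b) and 2a) give
$$|l(x)-\phi([x])|\le17\epsilon\qquad(x\in\mathbb B).\tag{8}$$

a) Let $J=\{j:\mathbb E|\partial_jg(w)|>2^{-M}\epsilon\}$. These expectations sum to at most $G$, so $|J|\le2^MG/\epsilon\le2^Mm\le e^{Cm}$. By Lemma 2b), $|\partial_j\phi(v)|\le\epsilon$ for all $j\notin J$ and $v\in\mathcal T_d$.

We can pass from $[x]$ to $[x]_J=[x_J]$ within $\mathcal T_d$ in at most $M/2$ steps, each moving one coordinate outside $J$ by $s$ towards zero. By (6), the total change of $\phi$ is at most $(M/2)\cdot4s\epsilon=2\pi\epsilon\le7\epsilon$. Applying (8) to $x$ and $x_J$ gives the bound $41\epsilon$.

b) For $v\in\mathcal T_d$, the variable $Z(\sin w,0)W_v(w)$ has mean $\phi(v)-l(0)$ and second moment at most $4^M(2\sigma^2+G^2)$. Estimate all of these means from one sample, with accuracy $\epsilon$ and failure probability $\delta/|\mathcal T_d|$ each. Let $\hat l(x)$ be the estimate at $v=[x]$. By (8), the error is at most $18\epsilon$. The query bound follows from $G\le m\epsilon$ and $\ln|\mathcal T_d|\le\frac M2\ln(2d+1)$. ∎

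### A.4 Proof of Lemma 3

Define, with the sum over ordered pairs,
$$\Gamma=\sum_{j\ne j'}\mathbf 1\{b(j)=b(j')\}\,\mu_j\mu_{j'}.$$
Consider a bucket with total weight $U$, of which $\tau$ lies outside the leader. It contributes $\sum_j\mu_j(U-\mu_j)\ge U\tau\ge\tau^2$ to $\Gamma$. By Markov's inequality, it suffices to prove $\mathbb E\Gamma\le\frac\delta316^{-M}\epsilon^2$.

Let $(\zeta',w')$ be an independent copy of $(\zeta,w)$, both independent of the assignment. Then
$$\mathbb E\Gamma=\mathbb E\sum_{j\ne j'}\mathbf 1\{b(j)=b(j')\}\,|\partial_jh(S\zeta+w)|\,|\partial_{j'}h(S\zeta'+w')|.\tag{9}$$

Give bucket $a$ the *colour* consisting of its class and the residues of $\zeta_a$ and $\zeta'_a$ modulo $2\pi$. There are at most $4M^2q$ colours. By Lemma 2b), the number of buckets of a given colour is binomial with mean at least $\beta:=4^{-M-2}B$. By Chebyshev's inequality and a union bound, every colour has at least $\beta/2$ buckets, except with probability at most $16M^2q/\beta$.

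Now condition on $\zeta,\zeta',w,w'$ and on the colour of $b(j)$ for every $j$. By periodicity, this determines both gradients in (9). The buckets $b(j)$ remain independent, and each is uniform among the buckets of its colour. Outside the exceptional event, two distinct coordinates therefore collide with conditional probability at most $2/\beta$. Both gradients have $\ell_1$ norm at most $G\le M\epsilon$, so
$$\mathbb E\Gamma\le G^2\,\frac{2+16M^2q}{\beta}\le\frac{288\,M^4\,4^Mq\,\epsilon^2}{B}.$$
For $M\ge4$, we have $M^4\le4^M$ and $3\cdot288\le8^M$. The choice $B\ge2^{11M}q/\delta$ gives the required bound. ∎

### A.5 Proof of Lemma 4

a) Apply Lemma 2b) to $\zeta$ and then to $w$. This gives
$$|\partial_j\Phi(Sz+v)|\le\mathbb E\,|\partial_jh(S(z+\zeta)+v+w)|\le4^M\mu_j.$$
Summing over the non-leaders of a bucket and using Lemma 3 proves the claim.

b) Move $z'$ from $0$ to $z$ in at most $M/2$ steps, each increasing the magnitude of one coordinate by $s$. The point $S(z-z')+Rz'$ then moves from $Sz$ to $Rz$. Throughout, $z-z'\in\mathcal T_{qB}$ and $Rz'\in\mathcal T_d$. Each step moves exactly the non-leaders of one bucket by $s$. By part a) and (6), it changes $\Phi$ by at most $4s\epsilon$. The total change is at most $2\pi\epsilon\le7\epsilon$.

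For the second bound, move from $v$ to $v_J$ as in Appendix A.3, using part a) with $z=0$. ∎

### A.6 Proof of Theorem 2

*Number of queries.* Fix the assignment. By Lemma 2b) and (2), the variable $ZW_z(\zeta)$ in step 2 has mean $\Phi(Sz)-l(0)$ and second moment at most $4^M(2\sigma^2+G^2)$. We also have
$$\ln|\mathcal T_{qB}|\le\tfrac M2\ln(2qB+1)\le CM^2\ln(2q/\delta).$$
Since $G\le M\epsilon$ and $s=\pi/M$, step 2 uses at most $e^{Cm}(1+\sigma^2/\epsilon^2)\ln(2q/\delta)$ queries.

Given $\hat z$, Lemma 1c) shows that the variable $Z\psi(u_j)$ in step 4 has mean $\partial_j\Phi(S\hat z)$ and second moment at most $\pi^2(2\sigma^2k^2+G^2)$. This gives the first term of the bound.

With probability at least $1-\delta$, the event of Lemma 3 holds and all estimates have their stated accuracy. We work on this event. Feasibility and sparsity of $\hat x$ hold in any case, by symmetry and because $\hat z\in\mathcal Z$.

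*The leaders are found.* Let $\hat z_a\ne0$, and obtain $z^-$ from $\hat z$ by moving coordinate $a$ towards zero by $s$. Since $|\hat z_a|\le\pi/2$, the point $\sin Rz^-$ is a shrinkage of $\sin R\hat z$. Hence $z^-\in\mathcal Z$ and $\tilde r(z^-)\le\tilde r(\hat z)$. The optimality of $\hat z$ gives $\hat H(z^-)-\hat H(\hat z)\ge10s\epsilon$. By the accuracy of $\hat H$, inequality (6) and Lemma 4a),
$$8s\epsilon\le\Phi(Sz^-)-\Phi(S\hat z)\le s\big(|\partial_{j_a}\Phi(S\hat z)|+\epsilon\big)+3s\epsilon.$$
Thus $|\partial_{j_a}\Phi(S\hat z)|\ge4\epsilon$ and $|\hat d_{j_a}|\ge3\epsilon$. Every other coordinate $j$ of the bucket has $|\hat d_j|\le2\epsilon$ by Lemma 4a). Step 5 therefore returns $\hat x=\sin R\hat z$.

*Optimality.* Take any $x\in\mathcal K$. Put $v=[x]$ and let $J$ be the set of leaders. The point $\sin v_J$ is a shrinkage of $x$. Hence $v_J=Rz$ for some $z\in\mathcal Z$ with $\tilde r(z)\le r(x)$. Lemma 4b), inequality (5) and Lemma 1b) give
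$$\Phi(Sz)\le\Phi(v)+14\epsilon\le l(x)+50\epsilon.$$
Similarly, $l(\hat x)=g(R\hat z)\le\Phi(S\hat z)+42\epsilon$. The choice of $\hat z$ yields
$$\Phi(S\hat z)+\tilde r(\hat z)\le\Phi(Sz)+\tilde r(z)+2s\epsilon+10\epsilon\|z\|_1\le\Phi(Sz)+r(x)+18\epsilon.$$
Adding the three inequalities gives $f(\hat x)\le f(x)+110\epsilon$. ∎

### A.7 Proof of Corollary 1

Put $D=(L/\epsilon)^{p-1}\ge1$. Given $x\in\mathcal K$, set its coordinates of magnitude less than $\epsilon/L$ to zero. This changes $l$ by at most $\epsilon$, does not increase $r$, and leaves a point of $\mathcal K$ with $\ell_1$ norm at most $D$. It therefore suffices to optimise over $\mathcal K\cap D\mathbb B$.

Substitute $x=\sin(\pi Dy/2)$. The new decision set $\frac2{\pi D}\arcsin(\mathcal K\cap D\mathbb B)$ lies in $\mathbb B$, and with the transformed regulariser it satisfies Assumption 3. By (7), the new loss $g(\pi Dy/2)$ satisfies Assumption 1 with $\omega(t)=8D^2Lt$. Each of its evaluations is an evaluation of $l$ in $Q$. Theorem 2 now applies. ∎

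### A.8 Proof of Theorem 3 and Corollary 2

Fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. We choose $C_0$ large and then $c$ small. Two observations are used.

**(i)** Suppose that $\|\nabla l\|_1\le A/2$ and $\|\nabla l(x)-\nabla l(y)\|_1\le A\beta\|x-y\|_\infty$ on $Q$, where $\beta\ge1$ and $A\le\omega(1/\beta)$. Then Assumption 1 holds, because $A\le G$ and $A\min\{\beta t,1\}\le\omega(t)$ by concavity and monotonicity.

**(ii)** Suppose that each of the losses $l_1,\dots,l_n$ takes the value $-2\epsilon$ on $\mathcal K$, and that at most $\nu$ of them are nonzero at any admissible query or output. Then solving them all requires $N\ge2n/(3\nu)-1$. To see this, fix the random seed and answer every query with zero. At most $\nu(N+1)$ of the losses are nonzero at one of the queries or at the output. On each remaining loss, the noiseless run is the same and fails. Averaging over the seed gives the claim.

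**Part a).** Put $K=\lfloor k(C_0\epsilon)\rfloor$. By (3), $k(\epsilon)/(2C_0)\le K\le k(\epsilon)$. Take $K$ disjoint blocks of $\lfloor d/K\rfloor$ coordinates, and choose $j_i$ independently and uniformly in block $i$. Define
$$l(x)=-\frac{4\epsilon}K\sum_{i=1}^K\chi(Kx_{j_i}).$$
Observation (i) applies with $A=C_0\epsilon K$ and $\beta=K$. Let the noise be Gaussian with variance $\sigma^2$.

The minimum over $\mathbb B$ is $-4\epsilon$. For an output $\hat x\in\mathbb B$, the list $\Lambda=\{j:\hat x_j>1/(4K)\}$ has at most $4K$ elements. If $\hat x$ is $\epsilon$-optimal, then $\Lambda$ contains at least $3K/4$ of the indices $j_i$. Hence $\mathbb P(j_i\in\Lambda)\ge\frac23\cdot\frac34=\frac12$ for some $i$.

Let $I$ be the mutual information between this $j_i$ and the replies, conditional on the other indices and the random seed. Fano's inequality for lists and $d\ge1024K^4$ give
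$$I\ge\frac12\ln\frac{\lfloor d/K\rfloor}{4K}-\ln2\ge\frac14\ln d.$$
On the other hand, $I$ is at most the average Kullback–Leibler divergence from the law of the replies to their law when the $i$-th summand is deleted. Deleting it changes the mean of each reply by at most $4\epsilon/K$. By the chain rule, $I\le N(4\epsilon/K)^2/(2\sigma^2)$. Therefore $N\ge\sigma^2K^2\ln d/(32\epsilon^2)$.

**Part b).** By (3), $m(C_0\epsilon)\ge G/(C_0\epsilon)$, so we may assume $n\ge6$. Put $\beta=2\ln n$, so that $1\le\beta\le m(C_0\epsilon)$. For $t\in[n]$, define the gate
$$\gamma_t(x)=\chi\Big(x_t-\frac1\beta\ln\sum_{i\le n,\ i\ne t}e^{\beta x_i}\Big).$$
On the support of $\gamma_t$, we have $x_t\ge\frac14+\max_{i\le n,\,i\ne t}x_i$. The supports are thus pairwise disjoint. Also $\gamma_t(0)=0$ and $\gamma_t(e_t)=1$.

The gradient of the logarithmic term is a probability vector. Its second derivative in directions $v,v'$ is $\beta$ times a covariance, and is bounded by $\beta\|v\|_\infty\|v'\|_\infty$. Consequently,
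$$\|\nabla\gamma_t\|_1\le C,\qquad|\langle v,\nabla^2\gamma_t\,v'\rangle|\le C\beta\|v\|_\infty\|v'\|_\infty.\tag{10}$$
Observation (i) with $A=C_0\epsilon$ applies to the losses $-2\epsilon\gamma_t$. Observation (ii) gives $N\ge2n/3-1\ge n/2$.

Since the supports are disjoint, (i) also applies to $l=3\epsilon\sum_t\gamma_t$. This loss has $l(e_t)-l(0)=3\epsilon$ for every $t\le n$. Any uniform $\epsilon$-approximation on $\mathbb B$ must therefore depend on all of these $n$ coordinates.

**Part c).** For $q$ below an absolute constant, the claim follows from part b). Otherwise, let $P$ be the largest power of two with $2P+2\le q$. We may assume $P\ge12^4$. Let $H$ be the Sylvester–Hadamard matrix of order $P$. It has $(P^2+P)/2$ entries equal to $1$, all other entries equal to $-1$, and spectral norm $\sqrt P$.

Write the first $n+2P$ coordinates as $(x^0,x^1,x^2)\in\mathbb R^n\times\mathbb R^P\times\mathbb R^P$. Let $\mathcal K$ consist of all shrinkages of points of
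$$\operatorname{conv}\{\tfrac13(e_t,e_i,e_j):t\in[n],\ H_{ij}=1\},$$
with the remaining coordinates equal to zero. This set is convex and satisfies Assumption 3 with at most $2P+2$ classes. For hidden pairs $(i_t,j_t)$, define
$$l(x)=-6\epsilon\sum_{t=1}^n\gamma_t(3x^0)\,(x^1_{i_t}+x^2_{j_t}).$$
By (10) and the disjointness of the supports, (i) applies on $Q$ with $A=C_0\epsilon$.

Say that $x$ *opens* gate $t$ if $\gamma_t(3x^0)\ne0$. At such a query, the oracle selects $x^1_{i_t}$ or $x^2_{j_t}$ by a fair coin. It draws a random sign with the selected number as its mean, and returns $-12\epsilon\gamma_t(3x^0)$ times that sign. At other queries it returns zero. This oracle is unbiased and has variance at most $(12\epsilon)^2$.

Under $\mathbb P_0$, let the pairs be independent and uniform on $\{H=-1\}$. Under $\mathbb P_t$, let pair $t$ be uniform on $\{H=1\}$ instead. If $H_{ij}=-1$, then $x^1_i+x^2_j\le1/3$ on $\mathcal K$. Under $\mathbb P_t$, the minimum of $l$ on $\mathcal K$ is therefore $-4\epsilon$, while $l\ge-2\epsilon$ at feasible points that do not open gate $t$.

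Put $T=\lfloor\frac14\log_2P\rfloor$. Let $E_t$ be the event that the output opens gate $t$ or that more than $T$ queries do. Then
$$\mathbb P_t(E_t)\ge\frac23,\qquad\sum_{t=1}^n\mathbb P_0(E_t)\le\frac NT+1.\tag{11}$$

Fix the other pairs, the seed, the coins and the uniform variables used to generate the signs. Given the previous replies, each reply in gate $t$ is then determined by one bit that depends on $i_t$ alone or on $j_t$ alone. The event $E_t$ is decided after at most $T$ such bits. As a set of pairs $(i_t,j_t)$, it is thus a disjoint union of at most $2^T$ rectangles.

Suppose that a rectangle contains $N_+$ positive and $N_-$ negative entries of $H$. The spectral norm gives $N_+-N_-\le P^{3/2}$. The difference between its probabilities under $\mathbb P_t$ and $\mathbb P_0$ is
$$\frac{2N_+}{P^2+P}-\frac{2N_-}{P^2-P}\le\frac{2(N_+-N_-)}{P^2}\le\frac2{\sqrt P}.$$
Hence $\mathbb P_t(E_t)\le\mathbb P_0(E_t)+2P^{-1/4}\le\mathbb P_0(E_t)+\frac16$. Together with (11), this gives $N\ge T(n/2-1)\ge c\,n\ln(2q)$.

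**Corollary 2.** In the $L$-smooth case, $k(\epsilon)^2=m(\epsilon)=L/\epsilon$ and $G=L$. For small $\epsilon$, we have $L^2\le\sigma^2L/\epsilon$ and $1+\sigma^2/\epsilon^2\le e^{L/\epsilon}$, so Theorem 2 gives the upper bound. For small $\epsilon$ and $d\ge q+e^{L/\epsilon}$, the conditions of parts a) and c) hold. The larger of their two bounds is at least half of their sum, which gives the lower bound. ∎

### A.9 Proof of Proposition 1

We apply observation (ii) of Appendix A.8. In each family below, the relevant Lipschitz and smoothness constants are at most $C\epsilon\le L$.

a) Take $l_j(x)=-2\epsilon(1-\chi(2\|x-e_j\|_2^2))$ for $j\in[d]$. The supports lie in disjoint Euclidean balls of radius $1/2$.

b) Take $l_j(x)=-2\epsilon\max\{0,1-3\|x-e_j\|_\infty\}$. These supports are also disjoint.

c) Take $l_j(x)=-2\epsilon\chi(x_j)$. At most three of these losses are nonzero at a point of $\mathbb B$.

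d) By greedy selection and Hoeffding's inequality, there are at least $e^{d/18}$ vectors $v\in\{-1,1\}^d$ with pairwise Hamming distance at least $d/3$. Take $l_v(x)=-2\epsilon(1-\chi(2\|x-v\|_2^2/d))$. The supports lie in balls of radius $\sqrt d/2$ whose centres are more than $\sqrt d$ apart. On $Q$, the function $\|x-v\|_2^2/d$ is $4$-Lipschitz and $2$-smooth in the maximum norm, so Assumption 1 holds. ∎

## Appendix B Computational Cost

Let $N$ be the query bound of Theorem 2. Only the nonempty buckets have to be stored. Generating the queries and carrying out steps 4 and 5 takes $\mathcal O(dMN)$ arithmetic and sampling operations.

Step 3 enumerates at most $(2qB+1)^{M/2}\le e^{Cm^2}(2q/\delta)^{Cm}$ candidates. For each candidate, every weight $W_z$ has at most $M/2$ factors different from one, and the number of observations from step 2 does not depend on $d$. Each candidate also needs one membership test for $\mathcal K$ and one evaluation of $r$, at a vector with at most $M/2$ nonzero entries.

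For fixed $\omega$, $\sigma$, $\epsilon$, $\delta$ and $q$, the algorithm therefore uses $\mathcal O(d\ln d)$ operations and a dimension-free number of calls to $r$ and $\mathcal K$.
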